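# Minimax Regret of Online Learning with Divergence-Bounded Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

If an adaptive adversary must keep each round's distribution within KL divergence $\kappa$ of a known base measure, can a class of VC dimension $d$ still be learned at nearly the i.i.d. rate? The bound of Block and Polyanskiy (2023) for this problem grows like $T^{2/3}$. We show that for $1\le\kappa\le T/d$ the minimax regret is $\Theta\big(\sqrt{\kappa dT\ln(eT/(\kappa d))}\big)$. This is one case of a formula that gives the minimax regret for *every* $f$-divergence, up to universal constants. A single algorithm attains it without knowing $f$ or $\kappa$. In particular, the i.i.d. rate $\sqrt T$ is achievable exactly when $\int^\infty du/f(u)<\infty$. We also give matching upper and lower bounds in two further settings: *realizable labels*, and a KL constraint with only *sample access* to the base measure.

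## 1 Introduction

A classifier that stays in service often sees data that react to its earlier decisions. Such data are not i.i.d., and treating them as fully adversarial makes even thresholds unlearnable. Smoothed online learning lies between these extremes. In each round an adversary chooses the feature distribution $p_t$, subject to a uniform bound on its density with respect to a base measure $\mu$. The learner is judged against a class $\mathcal H$ by

$$\text{Regret:}\qquad \mathrm{Reg}_T:=\sum_{t=1}^T|\hat y_t-y_t|-\inf_{h\in\mathcal H}\sum_{t=1}^T|h(x_t)-y_t| .$$

Under a density bound, classes of VC dimension $d$ have regret $\tilde O(\sqrt{dT})$ (Haghtalab et al., 2021).

A density bound is fragile, since any shift of a Gaussian mean violates it. Block and Polyanskiy (2023) therefore required only that $D_f(p_t\|\mu)\le\kappa$ for an $f$-divergence $D_f$. They cut the density off at one height and pay in full for the rounds above it. Apart from lower-order factors, this gives

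$$\inf_{\varepsilon>0}\Big\{\varepsilon T+\sqrt{dT\,\ln\big((f')^{-1}(\kappa/\varepsilon)\big)}\Big\}.\tag{1}$$

For Rényi divergences of order above one, (1) is nearly $\sqrt T$. For the KL divergence it is $(\kappa d)^{1/3}T^{2/3}$. To our knowledge, neither a better exponent nor a matching lower bound was known. It has thus remained open whether KL-bounded adversaries are polynomially harder than i.i.d. data. There are three obstacles:

- **Exponentially large weights.** A KL budget allows mass $\varepsilon$ on a set of base measure about $e^{-\kappa/\varepsilon}$. A cover of $\mathcal H$ that resolves such sets has logarithmic size about $d\kappa/\varepsilon$.
- **Unobserved weights.** The learner never sees $p_t$, so it cannot tell which rounds call for a fine cover.
- **A budget shared across scales.** Bounding the tail of the density separately at each height lets the adversary spend its budget many times, which loses the sharp rate.

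### 1.1 Our Contributions

We answer the following questions.

- **Divergence $\Rightarrow$ Minimax regret.** What is the optimal regret for a given $f$, $\kappa$, $d$ and $T$? Theorems 3.2 and 3.3 determine it up to universal constants. The algorithm is explicit and uses neither $f$ nor $\kappa$.
- **Divergence $\Rightarrow$ I.i.d. rate.** Which constraints preserve the rate $\sqrt T$? Corollary 3.5 gives an integral test. The KL divergence fails it by a factor of exactly $\sqrt{\ln T}$.
- **Realizable labels.** How much does a perfect hypothesis help? Section 4 gives the optimal rate for every $f$. For KL it is $\sqrt{\kappa dT}$.
- **Sample access.** Can $n$ draws from $\mu$ replace knowledge of $\mu$? For KL, Section 5 shows that the additional cost is of order $T\min\{1,\kappa/\ln(e(n+T)/d)\}$ for every $n\ge0$.

### 1.2 Related Work

Smoothed adversaries were introduced to online learning by Rakhlin et al. (2011). Haghtalab et al. (2021) and Block et al. (2022) obtained near-optimal regret for bounded densities by coupling the data with an i.i.d. sample. Block and Polyanskiy (2023) extended that coupling to $f$-divergences, and theirs is the closest work to ours. Blanchard et al. (2026) characterize the distributional constraints under which all VC classes are learnable, and give learners that need not know the constraint. Our concern is the exact rate. For bounded densities with an unknown base measure, see Block et al. (2024), Blanchard (2025) and Voitovych et al. (2026).

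**Techniques.** Our algorithm combines online chaining (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015), the Prod update (Cesa-Bianchi et al., 2007), and the device of adding the outputs of several learners (Cutkosky, 2019). The new step is to pair each link of the chain with a height of the unobserved density, so that the variances of all links are charged to one divergence budget. Our main lower bound starts from the random-label tree of Ben-David et al. (2009) and the product of thresholds of Haghtalab et al. (2021). It differs in visiting each depth at its own frequency and for its own length of time.

## 2 Notation and Formulation

*Proofs are collected in Appendix A.*

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$. Let $\mathcal H$ be a class of measurable functions $\mathcal X\to\{0,1\}$ with VC dimension at most $d$. We take $\mathcal H$ countable to avoid questions of measurability, and we assume $T\ge d\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

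In round $t$, the adversary uses the past and any private randomness to choose the law of $(x_t,y_t)\in\mathcal X\times\{0,1\}$, with feature marginal $p_t\ll\mu$. The learner sees $x_t$, outputs a probability $\hat y_t\in[0,1]$ of predicting $1$, and then sees $y_t$. We call $\omega_t:=dp_t/d\mu$ the *importance weight*.

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $f(0):=f(0+)$. Subtracting a supporting line at $1$ does not change the divergence, so we assume $f\ge0$. For $\kappa>0$, an adversary is *$(f,\kappa)$-bounded* if in every round

$$D_f(p_t\|\mu):=\mathbb E_{\mu}f(\omega_t)\le\kappa .$$

It is *$(f,\kappa)$-bounded on average* if $\frac1T\sum_t\mathbb E\,D_f(p_t\|\mu)\le\kappa$. The minimax regret is

$$V_T:=\sup_{\mathcal X,\mu,\mathcal H}\ \inf_{\text{learner}}\ \sup_{(f,\kappa)\text{-bounded adversary}}\mathbb E\,\mathrm{Reg}_T .$$

Our bounds use four quantities.

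- **Heavy rounds:** $N(a):=\#\{t:\omega_t(x_t)>e^a\}$.
- **Tail function:** with $v:=\max\{\varepsilon\in[0,1]:f(1-\varepsilon)\le\kappa\}$ and $1/0=\infty$,
$$\psi(m):=\begin{cases}1,&0\le m\le1,\\ \min\{v,\ \kappa e^m/f(e^m)\},&m>1.\end{cases}$$
- **Critical depth:** $m^*:=\max\{m:T\psi(m)\ge dm\}$.
- **Effective depth:** $I:=\int_0^{m^*}\psi(m)\,dm$.

Roughly, $\psi(m)$ is the largest probability with which the adversary can produce a weight $e^m$. The ratio $f(u)/u$ is nondecreasing for $u\ge1$, so $\psi$ is nonincreasing. It is also positive and left-continuous. Hence $m^*$ is well defined and $1\le I\le m^*\le T/d$.

### 2.1 Example Settings

**Gaussian response.** Let $\mu=\mathcal N(0,\mathrm{Id})$, and suppose the population reacts to past decisions by moving its mean to $\theta_t$. The KL divergence is $\|\theta_t\|^2/2$, while the weight is unbounded whenever $\theta_t\ne0$. A bound on the mean squared shift is exactly an average KL constraint.

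**Selection among candidates.** Suppose an agent picks a number $n_t$, inspects $n_t$ fresh draws from $\mu$, and submits one of them. Then $\omega_t\le n_t$. The average KL divergence is at most the average of $\mathbb E\ln n_t$, even if $n_t$ has no finite moment of positive order.

## 3 General Bounds

### 3.1 Upper Bound

For each integer $m\ge1$, let $\mathcal H_m\subseteq\mathcal H$ be a smallest $e^{-m}$-net for the distance $\mu(h\ne h')$. Let $\pi$ put mass $1/2$ on the zero function and spread mass $2^{-m-1}$ uniformly over $\mathcal H_m$. Let $\Pi$ be the law of $h'-h''$ for independent $h',h''\sim\pi$. We call these differences *links*.

> **Algorithm 1.** Set $J=\lfloor\log_2(2\sqrt T)\rfloor$ and $W_j=\Pi$ for $j=1,\dots,J$. In round $t$:
>
> 1. Compute $w_{t,j}=\sum_gW_j(g)g(x_t)\big/\sum_gW_j(g)$ and $w_t=\sum_{j}w_{t,j}$.
> 2. Predict the point $\hat y_t\in[0,1]$ closest to $w_t$.
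> 3. Observe $y_t$ and set $s_t=\operatorname{sign}(w_t-y_t)$.
> 4. Multiply each $W_j(g)$ by $1-2^{-j}s_tg(x_t)$.

Our first guarantee involves no divergence.

**Theorem 3.1 (Importance weights $\Rightarrow$ Regret).** *Let $K\in\{1,\dots,J\}$, $\eta_k=2^{k-K-1}$ and $1\le a_1\le\dots\le a_K$. Against any adversary, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\lesssim\sqrt T+\eta_1T+\sum_{k=1}^K\Big(\frac{d\,a_k}{\eta_k}+\eta_k\,\mathbb EN(a_k)\Big).$$

A fine link is expensive to describe, but it is rarely nonzero outside heavy rounds. It can therefore be learned at a large rate. The thresholds $a_k$ occur only in the analysis, so we may fit them to any divergence.

**Theorem 3.2 (Divergence $\Rightarrow$ Regret).** *For every $f$ and $\kappa$, and every adversary that is $(f,\kappa)$-bounded on average, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\lesssim\sqrt{dTI}.$$

### 3.2 Lower Bound

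The same quantity is unavoidable even when the constraint holds in every round.

**Theorem 3.3 (Matching lower bound).** *For every $f$, $\kappa$ and $T\ge d$, we have $V_T\gtrsim\sqrt{dTI}$. Consequently,*

$$V_T\asymp\sqrt{dT\int_0^{m^*}\psi(m)\,dm}.$$

An unconstrained adversary playing on $d$ trees of depth $m$ forces regret of order $\sqrt{dTm}$. The theorem says that the constraint discounts each level of the trees by how often the adversary can reach it.

### 3.3 How to Use the Bounds

Evaluating one integral gives the rate for any particular divergence.

**Corollary 3.4 (KL divergence).** *For $f(u)=u\ln u-u+1$ and $1\le\kappa\le T/d$,*

$$m^*\asymp\sqrt{\kappa T/d}\qquad\text{and}\qquad V_T\asymp\sqrt{\kappa dT\,\ln\frac{eT}{\kappa d}}.$$

So KL-bounded adversaries are harder than i.i.d. data, but only by a logarithmic factor in $T$. The next result locates the boundary.

**Corollary 3.5 (Integral test).** *Fix $f$, $\kappa$ and $d$. Then $V_T=O(\sqrt T)$ if and only if $\int_{u_0}^\infty du/f(u)<\infty$ for some $u_0>1$.*

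The table shows the growth in $T$ with all other parameters fixed. Its last column comes from Section 4.

| Growth of $f(u)$ | Bound (1) | Minimax regret | Realizable |
|---|---|---|---|
| $u^\lambda$, $\lambda>1$ | $\sqrt{T\ln T}$ | $\sqrt T$ | $\ln T$ |
| $u\ln^\gamma u$, $\gamma>1$ | $T^{\frac{\gamma+1}{2\gamma+1}}$ | $\sqrt T$ | $T^{\frac1{1+\gamma}}$ |
| $u\ln u$ | $T^{2/3}$ | $\sqrt{T\ln T}$ | $\sqrt T$ |
| $u\ln^\gamma u$, $0<\gamma<1$ | $T^{\frac{\gamma+1}{2\gamma+1}}$ | $T^{\frac1{1+\gamma}}$ | $T^{\frac1{1+\gamma}}$ |

## 4 Realizable Labels

Define $M_T$ like $V_T$, but only over adversaries for which some $h\in\mathcal H$ almost surely has zero loss.

### 4.1 Upper Bound

Here one learning rate suffices, and we use exponential weights with prior $\pi$.

**Theorem 4.1.** *For every $f$ and $\kappa$, $M_T\lesssim d\,(m^*+\ln(T/d))$.*

### 4.2 Lower Bound

**Theorem 4.2.** *For every $f$ and $\kappa$, $M_T\gtrsim d\,(m^*+\ln(T/d))$.*

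For KL with $1\le\kappa\le T/d$, these give $M_T\asymp\sqrt{\kappa dT}$. Realizability therefore saves only a logarithmic factor under a KL constraint, whereas under a $\chi^2$ constraint it lowers the regret from $\sqrt T$ to $\ln T$.

## 5 Sample Access to the Base Measure

This section concerns the KL divergence with $\kappa\ge1$. The learner knows $\mathcal H$ but not $\mu$, and receives $n\ge0$ independent unlabeled draws from $\mu$ before the game. Let $V_{T,n}$ be the resulting minimax regret, in which $\mu$ is chosen after the learner. Write $L:=\ln(e(n+T)/d)$.

### 5.1 Upper Bound

**Theorem 5.1.** $V_{T,n}\lesssim V_T+T\min\{1,\kappa/L\}$.

For $n\ge T$, the learner is Algorithm 1 with empirical nets.

### 5.2 Lower Bound

**Theorem 5.2.** $V_{T,n}\gtrsim V_T+T\min\{1,\kappa/L\}$.

Fix $\kappa$ and $d$. With no samples, or with polynomially many, the minimax regret is of order $T/\ln T$. Reaching the rate of Corollary 3.4 takes $\exp\big(\Theta(\sqrt{T/\ln T})\big)$ samples. In particular, no polynomial-time learner that accesses $\mu$ only by sampling can attain that rate for all classes.

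## 6 Conclusions and Future Directions

We have determined the minimax regret of VC classes under every $f$-divergence constraint with a known base measure. For the KL divergence, the exponent $2/3$ comes from using a single cutoff, and the true exponent is $1/2$.

Our results are statistical, and Algorithm 1 is not efficient in general. Theorem 5.2 shows that an efficient method for KL must use more about $\mu$ than samples from it. Finding classes and base measures for which this is possible is one open direction. Another is to obtain constant-factor rates under sample access for divergences other than KL.

## A Proof of Results

Section A.1 contains four lemmas. Sections A.2–A.5 prove the results of Section 3, and Sections A.6–A.9 prove those of Sections 4 and 5.

We use two standard facts about classes of VC dimension at most $d$.

- **Sauer's lemma.** The class induces at most $(en/d)^d$ labelings on $n\ge d$ points.
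- **Haussler (1995).** For any probability measure and $\delta\in(0,1]$, the class has a $\delta$-net of size at most $e(d+1)(2e/\delta)^d$.

The second fact gives $\ln|\mathcal H_m|\le d(m+2+2\ln2)$, and hence

$$\ln(1/\pi(h))\le6dm\qquad\text{for all }h\in\mathcal H_m.\tag{2}$$

Let $\mathcal A$ be the family of sets $\{h\ne h'\}$ with $h,h'\in\mathcal H$.

### A.1 Auxiliary Lemmas

The first lemma is an offset symmetrization in the style of Liang et al. (2015).

**Lemma A.1.** *Let $Z(A)$ count how many of $n\ge d$ independent draws from $\mu$ fall in $A$. Then both $\mathbb E\sup_{A\in\mathcal A}[Z(A)-3n\mu(A)]$ and $\mathbb E\sup_{A\in\mathcal A}[n\mu(A)-3Z(A)]$ are at most $8d\ln(en/d)$.*

*Proof.* Let $Z'$ be an independent copy of $Z$. By Jensen's inequality, both quantities are at most $\mathbb E\sup_A[Z(A)-3Z'(A)]$. Write $Z-3Z'=2(Z-Z')-(Z+Z')$ and swap paired draws according to independent uniform signs $\sigma_i$. This gives the upper bound

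$$2\,\mathbb E\sup_A\sum_{i=1}^n(2\sigma_i-1)\mathbf 1\{z_i\in A\}.$$

Given the draws $z_i$, the supremum is over at most $(en/d)^{2d}$ patterns. Since $\mathbb Ee^{(2\sigma_i-1)/2}=e^{-1/2}\cosh1\le1$, its expectation is at most twice the logarithm of that number. ∎

The next lemma uses a variant of the rejection-sampling coupling of Block et al. (2022) and Block and Polyanskiy (2023). We only need it to succeed with constant probability in each round.

**Lemma A.2.** *Fix $a\ge0$ and call round $t$ light if $\omega_t(x_t)\le e^a$. Let $C(A)$ be the number of light rounds with $x_t\in A$. For every $\delta>0$,*

$$\mathbb E\sup_{A\in\mathcal A:\ \mu(A)\le\delta}C(A)\le44Te^a\delta+16d\ln(1/\delta).$$

*Proof.* Let $r=\lceil e^a\rceil$. Let $\tilde p_t$ be the restriction of $p_t$ to $\{\omega_t\le e^a\}$, and let $\alpha_t\le1$ be its mass. In round $t$, take $r$ fresh draws from $\mu$ and accept each draw $z$ with probability $\omega_t(z)\mathbf 1\{\omega_t(z)\le e^a\}/r$. The first accepted draw has sub-probability law $c_t\tilde p_t$, where

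$$c_t=\frac1r\sum_{i=0}^{r-1}(1-\alpha_t/r)^i\in[1/2,1].$$

The lower bound holds because $(1-\alpha_t/r)^i\ge1-i/r$.

Let $x_t$ be the first accepted draw if there is one. Otherwise draw $x_t$ from the normalization of $p_t-c_t\tilde p_t$. Then $x_t\sim p_t$. Generate $y_t$ and the rest of the game without further reference to the auxiliary draws. The game has its original law. Conditionally on its whole transcript, each light $x_t$ is an accepted draw with probability $c_t\ge1/2$.

Let $Z$ count all $n=rT$ auxiliary draws, which are i.i.d. from $\mu$. Then $C(A)\le2\,\mathbb E[Z(A)\mid\text{transcript}]$. By Jensen's inequality and Lemma A.1, the expected supremum is at most $6n\delta+16d\ln(en/d)$. Finally, $d\ln(en/d)\le d\ln(1/\delta)+n\delta$ and $n\le2Te^a$. ∎

The last two lemmas relate $\psi$ to the divergence, one in each direction.

**Lemma A.3.** *Let the adversary be $(f,\kappa)$-bounded on average, and put $\ell_t=\ln\omega_t(x_t)$. Then*

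$$\mathbb E\sum_{t:\ \ell_t>1}\frac1{\psi(\ell_t)}\le3T.$$

*Moreover, $\mathbb EN(a)\le3T\psi(a)$ for $a\ge1$, and $\mathbb EN(m^*)\le3dm^*$.*

*Proof.* For $\omega>e$ we have $1/\psi(\ln\omega)\le1/v+f(\omega)/(\kappa\omega)$. Since $\mathbb E_{p_t}[f(\omega_t)/\omega_t]\le D_f(p_t\|\mu)$, the second term contributes at most $T$ in total.

For the first term, $\mathbb E_\mu\omega_t=1$ gives

$$p_t(\omega_t>e)\le2\,\mathbb E_\mu(\omega_t-1)_+=2\,\mathbb E_\mu(1-\omega_t)_+ .$$

Let $\bar v$ be the average over $t$ of $\mathbb E\,\mathbb E_\mu(1-\omega_t)_+$. Jensen's inequality and $f(\min\{\omega,1\})\le f(\omega)$ give $f(1-\bar v)\le\kappa$, so $\bar v\le v$. The first term therefore contributes at most $2T$.

As $\psi$ is nonincreasing, it follows that $\mathbb EN(a)\le3T\psi(a+)$ for $a\ge1$, where $\psi(a+)$ is the right limit. We have $\psi(a+)\le\psi(a)$, and $T\psi(m^*+)\le dm^*$ by the maximality of $m^*$. ∎

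**Lemma A.4.** *Let $m>1$, $\mu(A)\ge e^{-m}$ and $\varepsilon=\psi(m)/2$. Then $p=(1-\varepsilon)\mu+\varepsilon\mu(\cdot\mid A)$ satisfies $D_f(p\|\mu)\le\kappa$.*

*Proof.* Let $\delta=\mu(A)$. The weight is $1-\varepsilon$ outside $A$ and $1-\varepsilon+\varepsilon/\delta$ on $A$. By convexity and the monotonicity of $f(u)/u$,

$$D_f(p\|\mu)\le f(1-\varepsilon)+\varepsilon\delta f(1/\delta)\le\tfrac12f(1-v)+\varepsilon e^{-m}f(e^m)\le\kappa .\qquad∎$$

### A.2 Proof of Theorem 3.1

**One learner.** Fix $j$ and write $\eta=2^{-j}\le1/2$. In round $t$ the total mass of $W_j$ is multiplied by $1-\eta s_tw_{t,j}\le e^{-\eta s_tw_{t,j}}$. The mass of a link $g$ is multiplied by at least $e^{-\eta s_tg(x_t)-\eta^2g(x_t)^2}$, because $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$. Comparing the two gives

$$\sum_ts_t\big(w_{t,j}-g(x_t)\big)\le\frac{\ln(1/\Pi(g))}{\eta}+\eta\sum_tg(x_t)^2 .\tag{3}$$

**The chain.** Set $m_k=\lceil a_k\rceil+k$. Given $h\in\mathcal H$, let $h_0=0$ and choose $h_k\in\mathcal H_{m_k}$ with $\mu(h_k\ne h)\le e^{-m_k}$. Put $g_k=h_k-h_{k-1}$ and $\Delta_k(h)=\#\{t:h_k(x_t)\ne h(x_t)\}$. Then

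$$\ln(1/\Pi(g_k))\le12dm_k,\qquad\sum_tg_k(x_t)^2\le\Delta_k(h)+\Delta_{k-1}(h),$$

where the first inequality follows from (2).

Apply (3) with $g=g_k$ to learner $j=K+1-k$, whose rate is $\eta_k$. Apply it with $g=0$ to the learners $j>K$. Since $\Pi(0)\ge1/4$, the latter cost at most $2^{J+1}\ln4\le6\sqrt T$ in total. The chosen links sum to $h_K$, and convexity gives

$$|\hat y_t-y_t|\le|w_t-y_t|\le|h_K(x_t)-y_t|+s_t\big(w_t-h_K(x_t)\big).$$

Replacing $h_K$ by $h$ in the cumulative loss costs at most $\Delta_K(h)$. We have $\Delta_0(h)\le T$, $\eta_{k+1}=2\eta_k$ and $\eta_K=1/2$. Hence, on every sequence,

$$\mathrm{Reg}_T\le6\sqrt T+\eta_1T+\sum_{k=1}^K\Big(\frac{12dm_k}{\eta_k}+3\eta_k\sup_h\Delta_k(h)\Big).\tag{4}$$

**Taking expectations.** Lemma A.2 with $a=a_k$ and $\delta=e^{-m_k}$ gives

$$\mathbb E\sup_h\Delta_k(h)\le\mathbb EN(a_k)+44Te^{-k}+16dm_k .\tag{5}$$

Insert (5) into (4). The theorem follows from $\sum_k\eta_ke^{-k}\le2\eta_1$, $m_k\le2a_k+k$ and $\sum_kk/\eta_k\le4a_1/\eta_1$. ∎

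### A.3 Proof of Theorem 3.2

Let $\rho=\sqrt{dI/T}\in[T^{-1/2},1]$. Choose $K$ so that $\eta_1=2^{-K}\in[\rho/2,\rho)$. Then $1\le K\le J$. Define

$$b_k=\sup\{m:\psi(m)\ge2^{-k}\}\in[1,\infty],\qquad a_k=\min\{b_k,m^*\}.$$

If $m<b_k$, then $2^{-k}\le\psi(m)$. Summing a geometric series gives

$$\sum_k\frac{da_k}{\eta_k}=\frac{2d}{\eta_1}\int_0^{m^*}\sum_k2^{-k}\mathbf 1\{m<b_k\}\,dm\le\frac{4dI}{\eta_1}.$$

If $\ell_t>b_k$, then $\ell_t>1$ and $2^k<1/\psi(\ell_t)$. Another geometric series and Lemma A.3 give $\sum_k2^k\,\mathbb EN(b_k)\le6T$. This is the step at which all scales share one budget. Since $N(a_k)\le N(b_k)+N(m^*)$ and $\sum_k\eta_k\le1$,

$$\sum_k\eta_k\,\mathbb EN(a_k)\le3\eta_1T+3dm^* .$$

Finally, $I\ge m^*\psi(m^*)\ge d(m^*)^2/T$, so $dm^*\le\sqrt{dTI}$. Every term in Theorem 3.1 is therefore $O(\sqrt{dTI})$. ∎

### A.4 Proof of Theorem 3.3

**The tree class.** Take $d$ disjoint complete binary trees, with roots at depth $1$, and an extra point $\star$. Order each tree so that every node lies after its left subtree and before its right subtree. A hypothesis labels an initial segment of each tree by $1$ and everything else by $0$. This class has VC dimension $d$.

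A sequence of bits defines a path from a root, which turns right on $1$ and left on $0$. Given one path per tree, some hypothesis labels every node on these paths by its bit.

Here we use depth $\lceil m^*\rceil$. Let $\mu$ give mass $4^{-i}/d$ to each node at depth $i$. The trees have total mass at most $1/2$, and the rest goes to $\star$.

**The adversary.** All labels are independent fair coins, so any learner has expected loss $T/2$. Play proceeds in stages of fixed lengths $T_i$. During stage $i$, each tree has one *active* node at depth $i$, and the feature distribution is constant. When the stage ends, each path turns according to the majority label seen at its active node during that stage, with ties broken to $0$. Any rounds after the last stage use $p_t=\mu$ and have no active nodes. Let $h^*$ be a hypothesis, determined by the resulting paths, that agrees with them.

If $x_t$ is not active, then $y_t$ is independent of $(x_t,h^*)$. Such rounds contribute zero expected regret against $h^*$. An active node contributes $\frac12\mathbb E|Y|$, where $Y$ is the sum of $2y_t-1$ over the visits in its stage. If the expected number of these visits is $\lambda\ge1/4$, then $\mathbb EY^2=\lambda$ and $\mathbb EY^4\le\lambda+3\lambda^2\le7\lambda^2$. By Hölder's inequality,

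$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{\lambda/7}.\tag{6}$$

A single stage of length $T$ with $p_t=\mu$ has $\lambda=T/(4d)$. This already shows that $V_T\gtrsim\sqrt{dT}$.

**Choosing the stages.** Put $\psi_i=\psi(2i)$, $S_q=\sum_{i=1}^q\psi_i$ and $Q=\lfloor m^*/2\rfloor$. Monotonicity gives $I\le2+2S_Q$. It therefore remains to prove $V_T\gtrsim\sqrt{dTS_Q}$ when $Q\ge1$.

Let $q$ be the largest index in $\{0,\dots,Q\}$ with $T\psi_q^2\ge dS_q$. We claim that $S_q\ge S_Q/2$. This is clear if $q=Q$. Otherwise $2Q\le m^*\le T\psi(m^*)/d\le T\psi_{q+1}/d$, and so

$$S_Q-S_q\le Q\psi_{q+1}\le\frac{T\psi_{q+1}^2}{2d}<\frac{S_{q+1}}2\le\frac{S_Q}2 .$$

In particular, $q\ge1$.

Use $q$ stages of lengths $T_i=\lfloor T\psi_i/S_q\rfloor$, which sum to at most $T$. For $i\le q$ we have $T\psi_i/S_q\ge d/\psi_i\ge1$, so $T_i\ge T\psi_i/(2S_q)$. The set $A_i$ of active nodes has mass $4^{-i}\ge e^{-2i}$. By Lemma A.4, stage $i$ may use

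$$p_t=(1-\psi_i/2)\,\mu+(\psi_i/2)\,\mu(\cdot\mid A_i).$$

The expected number of visits to each active node is then at least

$$\frac{T_i\psi_i}{2d}\ge\frac{T\psi_i^2}{4dS_q}\ge\frac14 .$$

By (6), the expected regret is at least

$$\frac d2\sum_{i=1}^q\psi_i\sqrt{\frac T{28dS_q}}=\sqrt{\frac{dTS_q}{112}}\ge\sqrt{\frac{dTS_Q}{224}}.\qquad∎$$

### A.5 Proofs of Corollaries 3.4 and 3.5

For KL with $\kappa\ge1$ we have $v=1$. For $m\ge1$, the quantity $e^{-m}f(e^m)=m-1+e^{-m}$ lies in $[m/e,m]$. Hence

$$\min\{1,\kappa/m\}\le\psi(m)\le e\min\{1,\kappa/m\}.$$

If $\kappa\le T/d$, this gives $\sqrt{\kappa T/d}\le m^*\le\sqrt{e\kappa T/d}$. Thus $I\asymp\kappa(1+\ln(m^*/\kappa))\asymp\kappa\ln(eT/(\kappa d))$, which proves Corollary 3.4.

For fixed $f$, $\kappa$ and $d$, the positivity of $\psi$ implies that $m^*\to\infty$ as $T\to\infty$. Hence $V_T=O(\sqrt T)$ exactly when $\psi$ is integrable. The function $e^m/f(e^m)$ is nonincreasing, so $\psi$ is integrable exactly when this function is integrable near infinity. Substituting $u=e^m$ proves Corollary 3.5. ∎

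### A.6 Proof of Theorem 4.1

Start from the weights $\pi$, predict the weighted mean, and divide the weight of every mistaken function by $e$. In round $t$ the total weight is multiplied by $1-(1-1/e)|\hat y_t-y_t|$. So for every $h'$ the learner's loss is at most $2\ln(1/\pi(h'))$ plus twice the loss of $h'$.

Let $m=\lceil m^*+\ln(T/d)\rceil$, and take $h'\in\mathcal H_m$ within $e^{-m}$ of a perfect hypothesis. By Lemma A.2 with $a=m^*$ and Lemma A.3, its expected loss is at most $3dm^*+44d+16dm$. Now apply (2). ∎

### A.7 Proof of Theorem 4.2

**The logarithmic term.** This part is classical (see Haussler et al., 1994). Draw the features i.i.d. uniformly from $d$ copies of $[0,1]$, each with an independent uniform threshold. By exchangeability, the $k$-th point in a copy falls in the interval of still-consistent thresholds with probability $2/(k+1)$. Given this, the point and the threshold are independent and uniform on that interval, so the expected loss is at least $1/4$. Each copy receives at least $\lfloor T/d\rfloor$ points with probability at least $1/2$. Hence $M_T\gtrsim d\ln(eT/d)$, and we may assume $m^*\ge4+2\ln(T/d)$.

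**Hidden paths.** Use the tree class of depth $Q=\lfloor m^*/4\rfloor\ge m^*/8$. Give mass $4^{-i}/T$ to each node at depth $i$ and the rest to $\star$. The adversary draws one path per tree in advance, using $Q$ independent fair bits, and labels by the hypothesis that agrees with these paths.

There are $Q$ stages of $\lfloor T/Q\rfloor\ge2T/m^*$ rounds. The active nodes in stage $i$ are the path nodes at depth $i$. With probability $\psi(m^*)/2$, a round is *targeted* and presents a uniformly chosen active node. Otherwise it presents a *background* point drawn from $\mu$. Leftover rounds present background points. The active nodes have mass $4^{-i}d/T\ge e^{-m^*}$, so this adversary is admissible by Lemma A.4.

Draw background points for all $T$ rounds in advance, and call a tree *clean* if it contains none of them. A tree has mass at most $1/(2T)$, so it is clean with probability at least $1/2$. Independently, each active node receives a targeted visit with probability at least

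$$1-\exp\big(-T\psi(m^*)/(dm^*)\big)\ge1/2 .$$

These events are independent of the hidden bits. At the first visit to an active node in a clean tree, nothing the learner has seen depends on that node's bit, so its expected loss is $1/2$. The total expected loss is at least $dQ/8\ge dm^*/64$. ∎

### A.8 Proof of Theorem 5.1

Regret never exceeds $T$, so we may assume $L\ge\max\{6,\kappa\}$. By Lemma A.3 and Section A.5, $\mathbb EN(a)\lesssim\kappa T/a$ for $a\ge1$.

**Case $n\ge T$.** Run Algorithm 1 with nets for the empirical measure $\hat\mu$. Inequality (2) still holds. Let $\zeta=\sup_{A\in\mathcal A}[\mu(A)-3\hat\mu(A)]\ge0$. Lemma A.1 gives $\mathbb E\zeta\lesssim Le^{-L}$.

Condition on the sample and repeat Section A.2, now with $\delta=3e^{-m_k}+\zeta$ in (5). This adds $O(Te^{a_K}\mathbb E\zeta)$ to the bound of Theorem 3.1. Use the thresholds of Section A.3, capped at $L/2$. The result is

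$$\mathbb E\,\mathrm{Reg}_T\lesssim\sqrt{dTI}+\mathbb EN(L/2)+TLe^{-L/2}\lesssim V_T+\kappa T/L .$$

**Case $n<T$.** We ignore the sample and build covers from past data, following Blanchard (2025). The telescoping step below is a form of the surprise argument of Block et al. (2024).

Let $\tau=T/d$, so that $4\le\ln\tau\asymp L$. Set $a=\frac14\ln\tau$ and $B=\lceil\sqrt\tau\rceil$. Split the rounds into $B$ consecutive blocks of length at most $2T/B$. At the start of each block, choose one hypothesis for each labeling of the earlier points and run Hedge on them. Hedge has regret at most $\sqrt{s\ln k}$ with $k$ experts and $s$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By Sauer's lemma, these regrets sum to at most $\sqrt{BTdL}$.

It remains to count the rounds in which a comparator differs from its current representative. Heavy rounds contribute at most $N(a)$. Let $C_j(A)$ count the light rounds of block $j$ with $x_t\in A$. Let $\nu_j$ be the measure whose $\mu$-density is

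$$u_j=\sum_{t\in\text{block }j}\omega_t\mathbf 1\{\omega_t\le e^a\}\le2Te^a/B .$$

A subscript $<j$ denotes the sum over earlier blocks. Define

$$\xi_j=\sup_{A\in\mathcal A}[C_j(A)-2\nu_j(A)],\qquad\xi_j'=\sup_{A\in\mathcal A}[\nu_{<j}(A)-2C_{<j}(A)] .$$

We claim that $\mathbb E\xi_j$ and $\mathbb E\xi'_j$ are $O(dL)$. Let $m=\lceil a+\ln\tau\rceil\le2L$, and replace the two hypotheses that define $A$ by their nearest points in the $\mu$-net $\mathcal H_m$. This changes each $\nu$-term by at most $2Te^{a-m}\le2d$. By Lemma A.2, the largest change in a count has expectation $O(dL)$. For each of the remaining at most $|\mathcal H_m|^2$ fixed sets, conditioning round by round gives

$$\mathbb Ee^{C_j(A)-2\nu_j(A)}\le1,\qquad\mathbb Ee^{\nu_{<j}(A)/2-C_{<j}(A)}\le1 .$$

The expected maxima over these sets are therefore $O(\ln|\mathcal H_m|)=O(dL)$, which proves the claim.

The disagreement set $A$ of a comparator and its representative in block $j$ has $C_{<j}(A)=0$. Hence

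$$C_j(A)\le\xi_j+2\xi'_j+2\,\mathbb E_\mu(u_j-u_{<j})_+ .$$

Pointwise, $(u_j-u_{<j})_+$ is at most the $j$-th increment of the running maximum of $0,u_1,u_2,\dots$. These terms therefore sum to at most $2Te^a/B$. Altogether,

$$\mathbb E\,\mathrm{Reg}_T\lesssim\sqrt{BTdL}+BdL+\frac{Te^a}B+\frac{\kappa T}a\lesssim TL\tau^{-1/4}+\frac{\kappa T}L\lesssim\frac{\kappa T}L.\qquad∎$$

### A.9 Proof of Theorem 5.2

A learner that knows $\mu$ can generate its own sample, so $V_{T,n}\ge V_T$. For the second term we hide the support of $\mu$, as Block et al. (2022) do for bounded densities.

Use the tree class of depth $Q=\lfloor T/d\rfloor$, with random paths and labels as in Section A.7. Let $\mu$ give mass $1/(2(n+T)Q)$ to each *path* node. The remaining mass, at least $1/2$, goes to $\star$.

Set $\varepsilon=\min\{1,\kappa/(8L)\}$. There are $Q$ stages of $d$ rounds. Each round presents a uniformly chosen active node with probability $\varepsilon$, and presents $\star$ otherwise. Leftover rounds present $\star$. In every round the KL divergence is at most

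$$\ln2+\varepsilon\ln\frac{2(n+T)Q}d\le\ln2+2L\varepsilon\le\kappa .$$

The unlabeled sample misses a given tree with probability at least $1/2$. Independently, each active node is visited with probability at least $1-e^{-\varepsilon}\ge\varepsilon/2$. Both events are independent of the hidden bits. When both occur, the label at the first visit is a fair coin given everything the learner has seen. The expected loss is thus at least $dQ\varepsilon/8\ge T\varepsilon/16$, while one hypothesis has zero loss. Some fixed choice of the paths, and hence of $\mu$, attains at least this expected regret. ∎
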